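\documentclass[letterpaper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\an}[1]{\left\langle #1\right\rangle}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\ppart}[1]{\par\smallskip\noindent\textit{#1.}\ }

\begin{document}

\title{On the limits of overlap concentration in random field ferromagnets}
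\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Sandhu and Shi proved that the overlap of the high-temperature Curie--Weiss random field model is sub-Gaussian at scale $n^{-1/2}$ when the mean $\mu$ and variance $v$ of the Gaussian field lie on a certain path. For any compact piece of that path with $v>0$, we construct ferromagnets with bounded row sums and bounded deterministic fields whose overlap concentrates at no point of the piece. More generally, we find the best exponent of overlap concentration, in $L^1$ and on average along a smooth path, that holds for all Ising ferromagnets with deterministic fields. There is no concentration if $0<|\mu'|<|v'|$. The optimal rate is $n^{-1/4}$ if $\mu$ is constant and $n^{-1/3}$ if $|\mu'|>|v'|$. If $|\mu'|=|v'|$, it is $n^{-1/3}$ up to a factor $(\log n)^{1/3}$. The examples are built from Curie--Weiss blocks and attain the lower bounds at every point of the path.
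\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

By a \emph{ferromagnet} we mean a pair $(J,b)$, where $J$ is a symmetric $n\times n$ matrix with nonnegative entries and $b\in\R^n$ is a deterministic field, such as a boundary condition would produce. In a random field, its Gibbs measure on $\{-1,1\}^n$ is proportional to $e^{H}$, where
\[
H(\sigma)=\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j+\sum_i(b_i+h_i)\sigma_i
\]
and the $h_i$ are i.i.d.\ $\mathcal N(\mu,v)$. The overlap of two independent Gibbs samples $\sigma,\tau$ in the same field is $R=\frac1n\sum_i\sigma_i\tau_i$. We measure the strength of the interaction by the largest row sum $\|J\|=\max_i\sum_jJ_{ij}$.

The Curie--Weiss random field (CWRF) model is the case $J_{ij}=\beta^2/n$, $b=0$. Li, Sandhu and Shi \cite{LSS} studied it for $0<\beta<1$ with $(\mu,v)$ on the \emph{localization path}
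\[
\gamma_\beta(t)=\bigl(t,\ t+\beta^2q^*(t)\bigr),\qquad t\ge0,
\]
where $q^*(t)$ is the limiting overlap (see \S\ref{sec:slope}). They proved that for each $t$ there is $\lambda>0$ with
\begin{equation}\label{eq:LSS}
\E\an{e^{\lambda n(R-q^*)^2}}\le2 .
\end{equation}
We determine how much of this concentration survives for general ferromagnets, along this path and along others.

\subsection{Motivation}
\head{Beyond weak interactions}
If $\|J\|\le K<1$, then \eqref{eq:LSS}, centered at $\E\an R$, holds for every ferromagnet by standard arguments. Dobrushin's condition gives sub-Gaussian thermal fluctuations \cite{Kul03}, and it makes $\an R$ an $O(n^{-1/2})$-Lipschitz function of the field. For larger $\|J\|$ there are phase transitions, so some parameters must be excluded. It is natural to hope that \eqref{eq:LSS}, or at least a law of large numbers, still holds for most $t$.

\head{Concentration at typical parameters}
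Two known results support this hope. The localization path comes from stochastic localization of a planted model \cite{DLSS,LSS}, and in Bayes-optimal planted models the overlap concentrates wherever the free energy is differentiable in the side information \cite{CI}. In the lattice random field Ising model, the overlap concentrates for all but countably many field strengths \cite{Cha15}. We show that the hope is nevertheless false, and that what can be proved for most points of a path depends on its slope.

\subsection{Main results}
We say that a sequence of ferromagnets \emph{fluctuates at scale $n^{-\alpha}$} on a set $\Theta\subset\R\times(0,\infty)$ if there is $c>0$ such that, for all large $n$,
\begin{equation}\label{eq:fluct}
\P\bigl(|\an R-a|\ge cn^{-\alpha}\bigr)\ge c\qquad\text{for all }(\mu,v)\in\Theta\text{ and all }a\in\R .
\end{equation}
The ferromagnet does not depend on the point of $\Theta$. By Jensen's inequality, \eqref{eq:fluct} implies
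\[
\E\an{e^{\lambda n(R-a)^2}}\ge c\exp\bigl(c^2\lambda n^{1-2\alpha}\bigr).
\]
For $\alpha<1/2$ this rules out \eqref{eq:LSS} with any center and any $\lambda>0$. We call a sequence \emph{bounded} if $\|J\|$ and $\|b\|_\infty$ are bounded in $n$.

\begin{theorem}[Failure of concentration on the localization path]\label{thm:path}
Let $0<\beta<1$ and $0<t_0<t_1$.
\begin{enumerate}
\item[(i)] There is a bounded sequence of ferromagnets that fluctuates at scale $1$ on $\gamma_\beta([t_0,t_1])$.
\item[(ii)] Let $K>1$. If $t_1$ is small enough in terms of $\beta$ and $K$, there is a bounded sequence with $\|J\|\le K$ that fluctuates at scale $n^{-1/3}$ on $\gamma_\beta([t_0,t_1])$.
\end{enumerate}
\end{theorem}

Thus even the law of large numbers can fail for a whole interval of $t$. The sub-Gaussian bound can fail for a whole interval as soon as row sums larger than $1$ are allowed.

Now let a \emph{path} be a $C^2$ map $\gamma(t)=(\mu(t),v(t))$ on a compact interval $I$ of positive length, with $v>0$ and $\gamma'\ne0$. Set
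\[
\Dev(\mu,v)=\E\an{\,|R-\E\an R|\,},\qquad W_n(\gamma)=\sup_{(J,b)}\int_I\Dev(\gamma(t))\,dt .
\]
The supremum is over all ferromagnets on $n$ spins, with no bound on $J$ or $b$. Let $\kappa_c(v)=1/\E\sech^2(\sqrt v\,g)$ with $g\sim\mathcal N(0,1)$, and note that $\kappa_c(v)\to1$ as $v\to0$.

\begin{theorem}[Optimal rates of overlap concentration along a path]\label{thm:main}
Let $\gamma$ be a path. The following hold as $n\to\infty$, with constants depending on $\gamma$.
\begin{enumerate}
\item[(a)] If $0<|\mu'|<|v'|$ on $I$, then $W_n(\gamma)\asymp1$.
\item[(b)] If $\mu'=0$ on $I$, then $W_n(\gamma)\asymp n^{-1/4}$.
\item[(c)] If $|\mu'|>|v'|$ on $I$, then $W_n(\gamma)\asymp n^{-1/3}$.
\item[(d)] If $|\mu'|=|v'|$ on $I$, then $cn^{-1/3}\le W_n(\gamma)\le C(\log n)^{1/3}n^{-1/3}$.
\end{enumerate}
In each case there is a bounded sequence of ferromagnets that fluctuates at the scale of the lower bound on all of $\gamma(I)$. In \textup{(b)--(d)} it can be chosen with $\|J\|\le K$, for any given $K>\max_I\kappa_c(v(t))$.
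\end{theorem}

The localization path belongs to case (a) for every $\beta\in(0,1)$. At $\beta=0$ it becomes the family $\mathcal N(t,t)$, which belongs to case (d). Along that line every ferromagnet has a concentrated overlap for most $t$, and the extra variance $\beta^2q^*(t)$ destroys this property however small $\beta$ is.

Our examples are mean-field models, and they use deterministic fields of both signs. We do not claim these lower bounds for lattice models or under the restriction $b=0$. We also do not know whether the logarithm in (d) is needed.

\subsection{Notation}
Write $h=\mu\one+\sqrt v\,g$ with $g$ standard Gaussian. Gibbs averages are $\an\cdot$, and disorder averages are $\E$ or $\E_{\mu,v}$. Let $F(h)$ be the logarithm of the partition function, and set
\[
m=\nabla F,\qquad \Sigma=\nabla^2F,\qquad M=\frac1n\sum_im_i,\qquad Q=\frac1n\sum_im_i^2=\an R .
\]
By the FKG inequality \cite{FKG}, $\Sigma_{ij}\ge0$. Conditioning on $\sigma_i$ shows that $\Sigma_{ij}\le1-m_i^2$. The free energy of one spin is
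\[
\Lambda(y,v)=\E\log2\cosh(y+\sqrt v\,g_1),\qquad\text{which satisfies}\qquad \Lambda_v=\tfrac12\Lambda_{yy}.
\]
We use two symmetries without comment. A shift of $\mu$ can be absorbed into $b$, and the law of $R$ is unchanged by $(\mu,b)\mapsto(-\mu,-b)$. The letters $c,C$ denote positive constants that do not depend on the number of spins or on the point of the path.

\subsection{Related work}
\head{Overlap concentration in ferromagnets}
Chatterjee \cite{Cha15} used the FKG inequality to bound the thermal variance of $R$ by $O(n^{-1/2})$; Chen and Panchenko \cite[Theorem 3]{CP} gave a simplified proof. He then used convexity and the Ghirlanda--Guerra identities to obtain full concentration, without a rate, at typical field strengths. The upper bound in Theorem \ref{thm:main}(b) is a quantitative form of his argument, and our contribution in that case is the lower bound. Itoi and Utsunomiya \cite{IU} proved qualitative results for almost every uniform field.

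Barbier, Chan and Macris \cite[Theorem 2]{BCM} bounded the variance of the magnetization, integrated over a uniform field, by $O(n^{-1/3})$. This gives $n^{-1/6}$ in $L^1$. Their theorem on total overlap fluctuations assumes nonnegative fields and adds a Poisson perturbation. Used directly in $L^1$, the usual convexity argument gives $n^{-1/4}$, which cases (c) and (d) improve.

\head{Examples without self-averaging}
At a coexistence point of a disordered mean-field model, the phase is selected by Gaussian fluctuations of the disorder. This mechanism is well known \cite{APZ,Kul97,IK}, and all our examples rely on it. What we add is a way to arrange coexistence, between phases with different overlaps, at every point of a prescribed set. In a different regime, Chatterjee \cite{Cha24} showed that the overlap of the low-temperature lattice model is not self-averaging when the field strength is of order $n^{-1/2}$. Here the field strength is fixed.

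\subsection{Proof overview}
\head{Why the slope matters}
We have $\partial_\mu\E F=n\E M$ and $\partial_v\E F=\frac n2(1-\E Q)$. If two phases coexist along a path, the jumps $[M]$ and $[Q]$ between them therefore satisfy the Clausius--Clapeyron relation $\mu'[M]=\frac12v'[Q]$. Ferromagnetic phases are ordered, which gives $|[Q]|\le2|[M]|$. So a jump of the overlap should be possible only when $0<|\mu'|\le|v'|$. This heuristic predicts the division into cases.

\head{Upper bounds}
When $\mu'\ge|v'|$, each $\E m_i$ increases along the path, and this bounds the integrated susceptibility. Monotonicity then shows that the increment of $F$ under a uniform field $\eps$ has variance $O(n\eps)$ on average, in place of $O(n)$. Balancing this against a quadratic drift gives the exponent $1/3$, as in the cube-root asymptotics of statistics \cite{KP}. See \S\ref{sec:upper}.

\head{Prescribing a coexistence curve}
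In \S\ref{sec:coex} we couple a two-phase Curie--Weiss core to a population of strongly biased spins, which makes the free energy difference of the two phases decrease along the path. We then attach about $n^{1/4}$ Curie--Weiss blocks that flip one after another and cancel this decrease up to an error $O(\sqrt n)$. The blocks act back on the core, so we choose their fields by a fixed-point argument.

\head{The exponents $1/3$ and $1/4$}
In \S\ref{sec:sharp} we build a block of size $2k$ whose overlap is random in a window of fields of width $k^{-1/2}$. Taking $O(\sqrt k)$ shifted copies gives the exponent $1/3$. For $1/4$, we let a symmetric core decide the phase of whichever block is closest to its transition. Alternate blocks are reflected, so that their total effect on the core is no larger than the core's own noise.

\section{The slope of the localization path for \texorpdfstring{$0<\beta<1$}{0 < beta < 1}}\label{sec:slope}

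Let $\psi(v)=\E\tanh(v+\sqrt v\,g_1)$. By \cite[Lemma 2.1]{LSS}, the limiting magnetization and overlap of the CWRF model coincide on the localization path. The fixed-point equations of \cite{LSS} therefore reduce to $q^*=\psi(t+\beta^2q^*)$.

\begin{lemma}[The variance grows faster than the mean]\label{lem:slope}
For $0<\beta<1$, the function $v(t)=t+\beta^2q^*(t)$ is smooth on $(0,\infty)$. It satisfies $v'(t)>1$ and $v(t)\le t/(1-\beta^2)$.
\end{lemma}
\begin{proof}
Let $X\sim\mathcal N(v,v)$. Its density satisfies $p(-x)=e^{-2x}p(x)$, so $\E[\tanh X\mid|X|]=\tanh^2X$. Hence
\[
\psi'(v)=\E[\sech^2X\,(1-\tanh X)]=\E\sech^4X\in(0,1).
\]
Since $\psi(0)=0$, the claims follow by inverting $t=v-\beta^2\psi(v)$.
\end{proof}

Theorem \ref{thm:path}(i) is therefore a special case of Theorem \ref{thm:main}(a). Theorem \ref{thm:path}(ii) follows from Proposition \ref{prop:third} below, because $\kappa_c(v(t))\to1$ as $t\to0$.

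\section{Upper bounds via monotonicity and convexity}\label{sec:upper}

Throughout this section the ferromagnet is arbitrary, and constants depend only on the path. The upper bound in case (a) is trivial. Put $x_i=1-m_i\in(0,2)$, and define
\[
\chi(\mu,v)=\frac1n\E\sum_{i,j}\Sigma_{ij},\qquad \chi_1(\mu,v)=\frac1n\E\sum_{i,j}\Sigma_{ij}x_j\le2\chi(\mu,v).
\]

\begin{lemma}[Reduction to the magnetization]\label{lem:reduce}
We have $\Dev\le\sqrt{2\chi/n}+\E|Q-\E Q|$ and $\E|Q-\E Q|\le4\,\E|M-\E M|$.
\end{lemma}
\begin{proof}
As in \cite{Cha15}, the first bound follows from
\[
\an{R^2}-\an R^2=\frac1{n^2}\sum_{i,j}\Sigma_{ij}\bigl(\an{\sigma_i\sigma_j}+m_im_j\bigr)\le\frac2{n^2}\sum_{i,j}\Sigma_{ij}.
\]
For the second, let $Y_\pm=2(M-\E M)\pm(Q-\E Q)$. Both are increasing functions of $h$, because $s\mapsto2s\pm s^2$ is increasing on $[-1,1]$. By Harris' inequality, increasing functions of independent variables are nonnegatively correlated. Thus $\E[Y_\mp\sgn Y_\pm]\ge0$, and
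\[
\E|Y_\pm|\le\E[(Y_++Y_-)\sgn Y_\pm]\le4\,\E|M-\E M|.
\]
Finally, $Q-\E Q=(Y_+-Y_-)/2$.
\end{proof}

\subsection{Paths with \texorpdfstring{$|\mu'|\ge|v'|$}{|mu'| >= |v'|}}

\begin{lemma}[Fluctuations of the magnetization]\label{lem:mag}
For every $\eps>0$,
\[
\E_{\mu,v}|M-\E M|\le2\int_0^\eps\chi(\mu+r,v)\,dr+\left(\frac{2v}{n\eps^2}\int_0^\eps\chi_1(\mu+r,v)\,dr\right)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $X=(F(h+\eps\one)-F(h))/(n\eps)$. Convexity gives $0\le X-M(h)\le M(h+\eps\one)-M(h)$. Since $\partial_\mu\E M=\chi$,
\[
\E|M-\E M|\le2\,\E(X-M)+\sqrt{\Var X}\le2\int_0^\eps\chi(\mu+r,v)\,dr+\sqrt{\Var X}.
\]
We have $0\le x_i(h+\eps\one)\le x_i(h)$, so the Gaussian Poincar\'e inequality gives
\[
\Var X\le\frac v{n^2\eps^2}\E\sum_i\bigl(x_i(h)-x_i(h+\eps\one)\bigr)^2\le\frac v{n^2\eps^2}\E\sum_i\bigl(x_i(h)^2-x_i(h+\eps\one)^2\bigr).
\]
It remains to note that $-\partial_\mu\E\sum_ix_i^2=2n\chi_1$.
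\end{proof}

\begin{lemma}[Integrated susceptibility]\label{lem:susc}
Let $n\ge3$. Put $A=1$ in case \textup{(c)} and $A=\log n$ in case \textup{(d)}. Then, for every $r\in\R$,
\[
\int_I\chi(\mu(t)+r,v(t))\,dt\le CA,\qquad \int_I\chi_1(\mu(t)+r,v(t))\,dt\le C.
\]
\end{lemma}
\begin{proof}
We may take $r=0$. For a smooth function $\phi(h)$ with bounded derivatives, $\frac d{dt}\E\phi=\E\mathcal L\phi$, where $\mathcal L=\mu'\one\cdot\nabla+\frac{v'}2\Delta$. Differentiating $\Delta F=\sum_j(1-m_j^2)$ in $h_i$ gives
\begin{equation}\label{eq:drift}
\mathcal Lm_i=\sum_j\Sigma_{ij}(\mu'-v'm_j).
\end{equation}
In case (c), orient the path so that $\mu'>0$. Then $\frac d{dt}\E M\ge(\mu'-|v'|)\chi$, and both bounds follow from $|M|\le1$.

In case (d), a spin flip and a change of parameter reduce us to $\mu'=v'=1$. Now $\frac d{dt}\E M=\chi_1$, which proves the second bound. By \eqref{eq:drift} and concavity of the logarithm,
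\[
\mathcal L\log(x_i+1/n)\le-\sum_j\frac{\Sigma_{ij}x_j}{x_i+1/n},\qquad\text{so}\qquad
\int_I\E\sum_{i,j}\frac{\Sigma_{ij}x_j}{x_i+1/n}\,dt\le n\log(2n+1).
\]
Since $\Sigma_{ij}\le2\min(x_i,x_j)$, the pairs with $\min(x_i,x_j)<1/n$ contribute at most $2n$ to $\sum_{i,j}\Sigma_{ij}$. For the other pairs, use $1\le\frac12(x_j/x_i+x_i/x_j)$ and the symmetry of $\Sigma$. This gives
\[
\sum_{i,j}\Sigma_{ij}\le2n+2\sum_{i,j}\frac{\Sigma_{ij}x_j}{x_i+1/n},
\]
and the first bound follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}(c) and (d)]
The three lemmas and the Cauchy--Schwarz inequality give
\[
\int_I\Dev(\gamma(t))\,dt\le C\bigl(\sqrt{A/n}+A\eps+(n\eps)^{-1/2}\bigr).
\]
With $\eps=(nA^2)^{-1/3}$, the right side is at most $C(A/n)^{1/3}$.
\end{proof}

\subsection{Paths with constant mean}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}(b)]
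Parametrize the path by $s=\sqrt v$. Gaussian integration by parts gives $sn\chi=\E[(\one\cdot g)(\one\cdot m)]\le n^{3/2}$. So the thermal term in Lemma \ref{lem:reduce} is $O(n^{-1/4})$.

The function $\phi(s)=F(\mu\one+sg)/n$ is convex. It has variance at most $s^2/n$, and $\E\phi'(s)=s(1-\E Q)\in[0,s]$. Comparing $\phi'$ with a difference quotient as in Lemma \ref{lem:mag}, we get for $0<\eps\le1$
\[
\E|\phi'(s)-\E\phi'(s)|\le2\,\E\bigl(\phi'(s+\eps)-\phi'(s)\bigr)+\frac C{\eps\sqrt n}.
\]
The first term has integral $O(\eps)$ over the path. Taking $\eps=n^{-1/4}$ shows that the left side has integral $O(n^{-1/4})$.

Finally, apply the Gaussian identity $\E(g\cdot f-\operatorname{div}f)^2=\E|f|^2+\E\operatorname{tr}\bigl((\nabla f)^2\bigr)$ to $f(g)=m(\mu\one+sg)$. Since $\Sigma_{ij}^2\le\Sigma_{ij}$, it gives
\[
\E\bigl(\phi'(s)-s(1-Q)\bigr)^2\le\frac{1+s^2\chi}n\le Cn^{-1/2}.
\]
Hence $\E|Q-\E Q|$ also has integral $O(n^{-1/4})$.
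\end{proof}

\section{Coexistence along a prescribed path via a fixed-point argument}\label{sec:coex}

In this section we prove Theorem \ref{thm:main}(a). We begin with three tools that are also used in \S\ref{sec:sharp}.

\subsection{Tools for the constructions}

\begin{lemma}[Gluing local examples]\label{lem:glue}
Let $\Theta$ be compact. Suppose that each of its points has a relative neighborhood on which some bounded sequence fluctuates at scale $n^{-\alpha}$. These sequences need only be defined along sizes that tend to infinity with bounded consecutive ratios. Then a bounded sequence, defined for all large $n$, fluctuates at scale $n^{-\alpha}$ on $\Theta$. A common bound on $\|J\|$ is preserved.
\end{lemma}
\begin{proof}
Choose a subcover by $P$ neighborhoods. Take the disjoint union of one system for each, of size between $cn$ and $n/P$, and add isolated spins to reach size $n$. Then $nQ$ is a sum of independent contributions. For a given point of $\Theta$, condition on all of them except one that fluctuates there. Since \eqref{eq:fluct} holds for every center $a$, it passes to the sum.
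\end{proof}

\head{The Hubbard--Stratonovich transform}
Let $(J,b)$ have log partition function $F_0$. For $w\in[0,\infty)^n$ and $T>0$, the \emph{rank-one coupling} with weights $w$ and stiffness $T$ is the ferromagnet $(J+ww^{\mathsf T}/T,b)$. Its \emph{potential} is
\[
V(z)=-Tz^2/2+F_0(h+zw),
\]
and we write $\pi$ for the probability measure on $\R$ with density proportional to $e^V$. The Gaussian integral gives
\begin{equation}\label{eq:HS}
e^{F(h)}=\sqrt{\frac T{2\pi}}\int e^{V(z)}dz,\qquad m(h)=\int\nabla F_0(h+zw)\,\pi(dz).
\end{equation}
Since $V''\ge-T$, we have $F\ge\max V$. If $T\ge1$ and $\sum_iw_i\le3T/2$, then $V$ decreases away from $[-2,2]$ at rate at least $T/2$. In that case
\begin{equation}\label{eq:laplace}
\max V\le F\le\max_{|z|\le2}V(z)+C\log(2T).
\end{equation}

\head{Empirical averages}
Let $\xi_k$ be the Kolmogorov distance between the empirical law of $k$ independent standard Gaussians and their true law. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that
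\begin{equation}\label{eq:DKW}
\P(\xi_k>r)\le2e^{-2kr^2}.
\end{equation}
The empirical average of any function of total variation at most $2$ is within $2\xi_k$ of its mean. This applies to $\tanh(a+\sqrt v\,\cdot)$ and $\tanh^2(a+\sqrt v\,\cdot)$, for all $a$ at once.

\subsection{Analysis of the deterministic potential}
By Lemma \ref{lem:glue}, it suffices to work near one point of the path. After a spin flip, a shift and a change of parameter, the path near that point is $(t,v(t))$ with $t$ near $0$ and $v'(0)>1$. Extend $v$ to a positive $C^2$ function on $[-1,1]$. Fix a compact interval $\cV\subset(0,\infty)$ whose interior contains its range. All variances in this section lie in $\cV$.

Let $\|\cdot\|_\Lip$ be the sum of the supremum norm and the Lipschitz constant. We use a large coupling constant $\kappa$. In this subsection and the next, $o(1)$ denotes a function whose $\|\cdot\|_\Lip$ norm tends to $0$ as $\kappa\to\infty$, uniformly in the other data.

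\begin{lemma}[Two deep wells]\label{lem:deep}
Fix $\Gamma\ge1$. Let $G\in C^1(\R\times\cV)$ satisfy $\|\nabla G\|_\Lip\le\Gamma$, let $b_0\in\R$, and put
\begin{equation}\label{eq:U}
U(z)=-\frac{\kappa z^2}2+\Lambda(\kappa z+\mu+b_0,v)+G(z+\mu,v),\qquad p_\pm(\mu,v)=\max_{\pm z\ge0}U(z).
\end{equation}
If $\kappa$ is large in terms of $\Gamma$ and $\cV$, the following hold in the region $\pm(\mu+b_0)\ge-3\Gamma$. The maximum is attained at a unique point $z_\pm(\mu,v)$, and
\begin{equation}\label{eq:quad}
U(z)\le p_\pm-(z-z_\pm)^2\qquad\text{for }\pm z\ge0 .
\end{equation}
Moreover $z_\pm=\pm1+o(1)$, and
\[
p_\pm=\frac\kappa2\pm(\mu+b_0)+G(\mu\pm1,v)+o(1),\qquad \nabla p_\pm=(\pm1,0)+\nabla G(\mu+z_\pm,v)+o(1).
\]
\end{lemma}
\begin{proof}
Since $\Lambda$ is even in $y$, it suffices to treat the sign $+$. Write $\Lambda(y,v)=y+\mathcal E(y,v)$, where $\mathcal E(y,v)=\E\log(1+e^{-2y-2\sqrt vg_1})$. This function and each of its derivatives are $O(e^{-2y})$. We have
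\[
U(z)=\frac\kappa2+\mu+b_0-\frac\kappa2(z-1)^2+\mathcal E(\kappa z+\mu+b_0,v)+G(z+\mu,v).
\]
For $z\ge1/2$, the $\mathcal E$ term and its derivatives of order at most two in $(z,\mu,v)$ are $O(\kappa^2e^{-\kappa})$. There $U'(z)=-\kappa(z-1)+\Psi(z,\mu,v)$, with $\|\Psi\|_\Lip\le C$ independently of $\kappa$. Hence $U$ is $(\kappa-C)$-strongly concave on $[1/2,\infty)$. Its critical point solves $z_+=1+\Psi(z_+,\mu,v)/\kappa$, so $\|z_+-1\|_\Lip=O(1/\kappa)$.

For $0\le z\le1/2$, the $\mathcal E$ term is bounded, so $U(z)\le U(1)-\kappa/8+C$. This proves uniqueness and \eqref{eq:quad}. The formula for $\nabla p_+$ follows from $U'(z_+)=0$. The formula for $p_+$ follows in supremum norm by substitution, and in Lipschitz norm from the formula for $\nabla p_+$.
\end{proof}

Take $G=0$, $b_0=0$ and $\Gamma=2$. The limiting free energy of a CWRF model with coupling $\kappa$ and mean field $y$ is
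\[
f(y,v)=\max_z\Bigl\{-\frac{\kappa z^2}2+\Lambda(\kappa z+y,v)\Bigr\}.
\]
It is even, convex and $1$-Lipschitz in $y$. For $y\ge0$ the maximum is attained in $z\ge0$, so
\begin{equation}\label{eq:f}
f(y,v)=\kappa/2+|y|+e(|y|,v),\qquad\text{where }\nabla e=o(1)\text{ on }[0,\infty)\times\cV .
\end{equation}

\subsection{Balancing the two phases}
We first fix constants that do not depend on $\kappa$. For $B>0$ let
\[
\ell(t)=\Lambda(B+t+1,v(t))-\Lambda(B+t-1,v(t)).
\]
With $X_y=B+y+\sqrt{v(0)}\,g_1$, we have
\[
\ell'(0)=\int_{-1}^1\E\bigl[\sech^2X_y\,(1-v'(0)\tanh X_y)\bigr]dy .
\]
Since $v'(0)>1$, dominated convergence shows that $e^{2B}\ell'(0)$ has a negative limit as $B\to\infty$. This is where the slope condition enters. Fix $B$ with $\ell'(0)<0$, and set
\[
\theta=-\frac8{\ell'(0)},\qquad r(t)=-1-\frac\theta2\ell'(t),\qquad A=1+\max_{[-1,1]}|r'|,\qquad \eta=\frac1{10A}.
\]
Then $|r(t)-3|\le1/10$ for $|t|\le\eta$.

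Let $\mathcal P$ be the set of nonnegative measures on $[-2,2]$ with density at most $4A$. For $\rho\in\mathcal P$ define
\[
G_\rho(y,v)=\theta\Lambda(B+y,v)+\int f(y-a,v)\,\rho(da).
\]
This function is convex in $y$. By \eqref{eq:f},
\begin{equation}\label{eq:gradG}
\nabla G_\rho(y,v)=\theta\nabla\Lambda(B+y,v)+\Bigl(\int\sgn(y-a)\,\rho(da),\ 0\Bigr)+o(1).
\end{equation}
The error is small in Lipschitz norm because $\sgn(y-a)\ne\sgn(y'-a)$ only on a set of $\rho$-measure at most $4A|y-y'|$. In particular, there is $\Gamma\ge1$ such that $\|\nabla G_\rho\|_\Lip\le\Gamma$ for all $\rho\in\mathcal P$ and all large $\kappa$. So Lemma \ref{lem:deep} applies to $G_\rho$, with both signs, whenever $|b_0|\le2\Gamma$ and $|\mu|\le1$.

\begin{proposition}[The path is a coexistence curve]\label{prop:fixed}
For every large $\kappa$ there are $\rho\in\mathcal P$ and $|b_0|\le2\Gamma$ such that, with $G=G_\rho$,
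\[
p_+(t,v(t))=p_-(t,v(t))\qquad\text{for all }|t|\le\eta .
\]
\end{proposition}
\begin{proof}
Given $(\rho,b_0)$, define on $[-\eta,\eta]$
\[
D(t)=(p_+-p_-)(t,v(t)),\qquad y_\pm(t)=t+z_\pm(t,v(t))=t\pm1+o(1).
\]
Since $v\in C^2$, Lemma \ref{lem:deep} and \eqref{eq:gradG} give
\[
D'(t)=2+\theta\ell'(t)+2\rho([y_-(t),y_+(t)])+o(1).
\]
Therefore
\begin{equation}\label{eq:rtilde}
\tilde r(t):=\rho([y_-(t),y_+(t)])-\tfrac12D'(t)=r(t)+o(1).
\end{equation}

\ppart{The map}
Put $\tilde b_0=b_0-D(0)/2$. Let $\tilde\rho$ be the sum of the following three measures:
\begin{itemize}
\item the image under $y_-$ of $A\,dt$ on $[-\eta,\eta]$;
\item the image under $y_+$ of $(A+\tilde r'(t))\,dt$ on $[-\eta,\eta]$;
\item $\tilde r(-\eta)-2A\eta$ times Lebesgue measure on $[-1/2,1/2]$.
\end{itemize}
For large $\kappa$, the maps $y_\pm$ are increasing with slope at least $1/2$, and $\pm y_\pm\in[0.8,1.2]$. Also $|\tilde r'|\le A$ almost everywhere, and $0\le\tilde r(-\eta)-2A\eta\le4$. So the three measures are nonnegative, have disjoint supports, and have densities at most $4A$. Hence $\tilde\rho\in\mathcal P$. Adding their contributions gives
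\begin{equation}\label{eq:rhotilde}
\tilde\rho([y_-(t),y_+(t)])=A(\eta-t)+\bigl(A(t+\eta)+\tilde r(t)-\tilde r(-\eta)\bigr)+\bigl(\tilde r(-\eta)-2A\eta\bigr)=\tilde r(t).
\end{equation}
Lemma \ref{lem:deep} gives $|D(0)-2b_0|\le2\Gamma+1$, so $|\tilde b_0|\le2\Gamma$.

\ppart{The fixed point}
Identify measures with their distribution functions. Then $\mathcal P$ is a compact convex subset of $C[-2,2]$, and convergence in it is weak convergence. Suppose that $(\rho,b_0)$ converges along a sequence. The functions $G_\rho$ converge pointwise and have uniformly Lipschitz gradients, so they converge locally in $C^1$. The maximizers $z_\pm$ are unique and uniformly Lipschitz. It follows that $y_\pm$, $D$, $D'$ and $\tilde r$ converge uniformly, and hence that $\tilde\rho$ converges weakly, each to its value at the limit.

Thus $(\rho,b_0)\mapsto(\tilde\rho,\tilde b_0)$ is a continuous map of $\mathcal P\times[-2\Gamma,2\Gamma]$ to itself. By Schauder's theorem it has a fixed point. There $D(0)=0$, and \eqref{eq:rtilde} and \eqref{eq:rhotilde} give $D'\equiv0$.
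\end{proof}

\subsection{The finite system}
Fix $\kappa\ge2(\theta+16A)$ large enough for the preceding statements. Fix $(\rho,b_0)$ as in Proposition \ref{prop:fixed}. Constants may now depend on these choices.

Given $N$, split $[-2,2]$ into $L=\lceil N^{1/4}\rceil$ equal intervals $I_j$. Let $a_j$ be the barycenter of $\rho$ on $I_j$, or any point of $I_j$ if $\rho(I_j)=0$. Start from the disjoint union of
\begin{itemize}
\item a \emph{core} of $N$ isolated spins with deterministic field $b_0$;
\item $\lfloor\theta N\rfloor$ isolated spins with deterministic field $B$;
\item for each $j$, a block of $k_j=\lfloor N\rho(I_j)\rfloor$ spins with couplings $\kappa/k_j$ and deterministic field $-a_j$.
\end{itemize}
Apply the rank-one coupling with stiffness $N\kappa$, with weight $\kappa$ on the core and weight $1$ elsewhere. The total weight is at most $3N\kappa/2$. The resulting ferromagnet has $n\asymp N$ spins, $\|J\|\le2\kappa$, and bounded $b$.

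We need its expected free energy to within $O(\sqrt N)$. An error of order $\sqrt{k_j}$ for each block would be too large, so we use the fact that most blocks are far from their transition.

\begin{lemma}[Free energy of one block]\label{lem:block}
For the ferromagnet on $k\ge1$ spins with $J_{ij}=\kappa/k$ and $b=0$, and for $|y|\le5$ and $v\in\cV$,
\[
0\le\E_{y,v}F-kf(y,v)\le C\log(2k)+C\min\bigl(\sqrt k,\,1/|y|\bigr).
\]
\end{lemma}
\begin{proof}
We may assume $y\ge0$. The block is a rank-one coupling with weights $\kappa$ and stiffness $k\kappa$. Its potential has mean $ku$, where $u$ is the function \eqref{eq:U} with $G=0$, $b_0=0$ and $\mu=y$. The lower bound follows from \eqref{eq:laplace}.

The difference between the heights of the two wells of $u$ vanishes at $y=0$. By Lemma \ref{lem:deep}, its derivative in $y$ is at least $1$. Together with \eqref{eq:quad}, this gives $u(z)\le u(z_+)-y(z-z_+)^2/16$ on $[-2,2]$. Since $\|V'/k-u'\|_\infty\le2\kappa\xi_k$, on this interval
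\[
V(z)-V(z_+)\le2\kappa k\xi_k|z-z_+|-\frac{ky}{16}(z-z_+)^2\le C\min\bigl(k\xi_k,\ k\xi_k^2/y\bigr).
\]
By \eqref{eq:DKW}, $\E\xi_k^2\le1/k$. The upper bound now follows from \eqref{eq:laplace}.
\end{proof}

\begin{lemma}[Free energy of the full system]\label{lem:full}
Uniformly for $|\mu|\le1$ and $v\in\cV$,
\[
\E_{\mu,v}F=N\max(p_+,p_-)(\mu,v)+O(\sqrt N).
\]
\end{lemma}
\begin{proof}
Let $V$ be the potential of the full system, and let $U$ be as in \eqref{eq:U} with $G=G_\rho$.

\ppart{The mean of the potential}
Fix $|z|\le2$ and put $y=\mu+z$. By Lemma \ref{lem:block}, replacing the expected contribution of each block by $k_jf(y-a_j,v)$ costs at most
\[
C\sum_j\Bigl(\log N+\min\bigl(\sqrt N,\,|y-a_j|^{-1}\bigr)\Bigr)\le C\sqrt N+CL\log N.
\]
Here we used that each $I_j$ contains one $a_j$. Replacing $k_j$ by $N\rho(I_j)$ costs $O(L)$. Since $a_j$ is a barycenter and $f$ is convex,
\[
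0\le\int_{I_j}f(y-a,v)\,\rho(da)-\rho(I_j)f(y-a_j,v)\le\rho(I_j)\,|I_j|\operatorname*{osc}_{a\in I_j}\partial_yf(y-a,v),
\]
where $\partial_yf$ is the right derivative. The oscillations sum to at most $2$, so replacing the sum by an integral costs $O(N/L^2)$. Altogether,
\[
\E V(z)=NU(z)+O(\sqrt N).
\]
Taking $z=z_\pm$ and using \eqref{eq:laplace} proves the lower bound on $\E F$.

\ppart{The maximum of the potential}
Let $Z$ be the set of endpoints of the $I_j$. Since $V''\ge-N\kappa$, the maximum of $V$ over $[-2,2]$ exceeds its maximum over $Z$ by $O(N/L^2)$. Let $d(z)$ be the distance from $z$ to $\{z_-,z_+\}$. By \eqref{eq:laplace} and \eqref{eq:quad},
\[
\E F\le N\max(p_+,p_-)+C\sqrt N+\sum_{z\in Z}\E\bigl(V(z)-\E V(z)-Nd(z)^2\bigr)_+ .
\]
The Poincar\'e inequality gives $\Var V(z)\le CN$. So each term of the sum is at most $C\min(\sqrt N,d(z)^{-2})$. The points of $Z$ have spacing $4/L$, and therefore the sum is at most $C\sqrt N+CL^2\sum_{i\ge1}i^{-2}=O(\sqrt N)$.
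\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Fix $|t|\le\eta$, and put $v=v(t)$ and $s=\sqrt v$. Lemma \ref{lem:deep} and the convexity of $G_\rho$ give $\partial_\mu(p_+-p_-)\ge1$ throughout $[-1,1]\times\cV$. Differentiating the identity in Proposition \ref{prop:fixed} therefore gives
\begin{equation}\label{eq:CC}
|\partial_v(p_+-p_-)(t,v)|\ge c .
\end{equation}

Let $S$ be a large constant and put $\mu_\pm=t\pm S/\sqrt N$. There is $c_1>0$, independent of $S$, such that $\max(p_+,p_-)=p_\pm$ at $(\mu_\pm,\tilde s^{\,2})$ whenever $|\tilde s-s|\le c_1S/\sqrt N$. The function $\tilde s\mapsto\E_{\mu_\pm,\tilde s^2}F$ is convex, with derivative $\tilde sn(1-\E Q)$. Bound this derivative at $s$ between the left and right difference quotients with step $c_1S/\sqrt N$. By Lemma \ref{lem:full} and the Lipschitz continuity of $\nabla p_\pm$,
\[
\frac{sn}N\bigl(1-\E_{\mu_\pm,v}Q\bigr)=2s\,\partial_vp_\pm(t,v)+O(1/S)+O(S/\sqrt N).
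\]
By \eqref{eq:CC}, we can fix $S$ so that $|\E_{\mu_+,v}Q-\E_{\mu_-,v}Q|\ge c$ for all large $N$.

We finish with the Chapman--Robbins change of measure \cite{CR}. The likelihood ratio of the field with mean $\mu_\pm$ to the field with mean $t$ has second moment $\exp(nS^2/(Nv))\le C$. So, for every $a$,
\[
c\le|\E_{\mu_+,v}Q-a|+|\E_{\mu_-,v}Q-a|\le C\bigl(\E_{t,v}(Q-a)^2\bigr)^{1/2}.
\]
Since $Q\in[0,1]$, this gives \eqref{eq:fluct} with $\alpha=0$ for $a\in[0,1]$, and hence for all $a$. The constants are uniform in $|t|\le\eta$, so Lemma \ref{lem:glue} completes the proof.
\end{proof}

\section{Sharpness of the exponents \texorpdfstring{$1/3$ and $1/4$}{1/3 and 1/4} via skew blocks}\label{sec:sharp}

By Lemma \ref{lem:glue}, it is enough to treat variances near a fixed $v_0>0$. Fix $K>\kappa>\kappa_c(v_0)$. In this section $\kappa$ need not be large.

\subsection{A block whose overlap jumps}
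Call $u\in C^2(\R)$ a \emph{double well} with constant $c_1>0$ if there are $z_-<0<z_+$, with $|z_\pm|\le1/c_1$, such that
\[
u(z)\le u(z_\pm)-c_1(z-z_\pm)^2\qquad\text{for }\pm z\ge0 .
\]

\begin{lemma}[Selection of a well]\label{lem:select}
There is $C_1$, depending only on $c_1$, such that the following holds for $N$ large in terms of $c_1$ and $\kappa$. Let $u$ be a double well with constant $c_1$. Let $V''\ge-N/\kappa$ and $\|V'/N-u'\|_\infty\le\delta$, where $N^{-2/5}\le\delta\le1$. If $\pm(V(z_+)-V(z_-))\ge C_1N\delta^2$, then $\pi\propto e^V$ satisfies
\[
\int|z-z_\pm|\,\pi(dz)\le C_1\delta .
\]
\end{lemma}
\begin{proof}
For $\pm z\ge0$ we have
\[
V(z)\le V(z_\pm)+N\delta|z-z_\pm|-c_1N(z-z_\pm)^2\le V(z_\pm)+\frac{N\delta^2}{2c_1}-\frac{c_1N}2(z-z_\pm)^2 .
\]
Also $\int e^V\ge\sqrt{2\pi\kappa/N}\,e^{\max V}$. Suppose that the hypothesis holds with the sign $+$. If $C_1$ is large, the regions $\{z\le0\}$ and $\{z\ge0,\ |z-z_+|\ge C_1\delta/2\}$ contribute at most $Ce^{-N\delta^2}\le\delta$ to $\int|z-z_+|\,d\pi$. The rest contributes at most $C_1\delta/2$. The other sign is symmetric.
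\end{proof}

Let $u_0(z;v)=-z^2/(2\kappa)+\Lambda(z,v)$. If $\varphi_v$ is the density of $\mathcal N(0,v)$, then
\begin{equation}\label{eq:third}
\Lambda_{yyy}(y,v)=\int_0^\infty(\sech^2)'(x)\,\bigl[\varphi_v(x-y)-\varphi_v(x+y)\bigr]dx<0\qquad\text{for }y>0 .
\end{equation}
So $u_0'$ is odd and strictly concave on $(0,\infty)$. For $v$ near $v_0$ we also have $u_0''(0)>0$. Thus $u_0$ has exactly three critical points, $0$ and $\pm\zeta(v)$, and all are nondegenerate. It follows that $u_0$ is a double well. So is every function whose first two derivatives are uniformly close to those of $u_0$, with a uniform constant. Write $\zeta_0=\zeta(v_0)$.

The two wells of $u_0$ have the same overlap, so we break the symmetry. For small $\omega>0$, the \emph{skew block} is the rank-one coupling of $2k$ isolated spins with stiffness $k/\kappa$, in which
\begin{itemize}
\item $k$ \emph{heavy} spins have weight $1$ and deterministic field $b_\omega=-\kappa\omega\Lambda_y(1,v_0)$;
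\item $k$ \emph{light} spins have weight $\omega$ and deterministic field $1$.
\end{itemize}
It has $\|J\|=\kappa(1+\omega)$. In a random field with law $\mathcal N(y,v)$, its potential has mean $ku$, where
\[
u(z;y,v)=-\frac{z^2}{2\kappa}+\Lambda(z+b_\omega+y,v)+\Lambda(\omega z+1+y,v).
\]
For $(\omega,y,v)$ near $(0,0,v_0)$, this is a double well whose maximizers $z_\pm(y,v)$ depend smoothly on all three parameters. The $y$-derivative of $u(z_+)-u(z_-)$ is close to $2\Lambda_y(\zeta_0,v_0)>0$. Hence $u(z_+)=u(z_-)$ exactly on a smooth curve $y=y_c(v)$. For a spin with weight $w_i$ and deterministic field $b_i$, define
\[
m_i^\pm(y)=\tanh\bigl(w_iz_\pm(y,v)+b_i+y+\sqrt v\,g_i\bigr).
\]
These functions are uniformly Lipschitz in $y$. Finally, put
\[
q_\pm(y,v)=\frac1k\E\sum_im_i^\pm(y)^2=2-\Lambda_{yy}(z_\pm+b_\omega+y,v)-\Lambda_{yy}(\omega z_\pm+1+y,v).
\]

\begin{lemma}[The two phases have different overlaps]\label{lem:gap}
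For all small $\omega>0$, we have $q_+>q_-$ at $(y_c(v_0),v_0)$.
\end{lemma}
\begin{proof}
By the choice of $b_\omega$,
\[
u(z;0,v_0)=u_0(z+b_\omega;v_0)+\text{const}+O(\omega^2),
\]
in $C^2$ on bounded sets. Therefore $y_c(v_0)=O(\omega^2)$, and at $(y_c(v_0),v_0)$ we have $z_\pm+b_\omega=\pm\zeta_0+O(\omega^2)$. Since $\Lambda_{yy}$ is even, the heavy spins contribute $O(\omega^2)$ to $q_+-q_-$. Thus
\[
q_+-q_-=-2\omega\zeta_0\Lambda_{yyy}(1,v_0)+O(\omega^2),
\]
which is positive by \eqref{eq:third}.
\end{proof}

Fix such an $\omega<1$ with $\kappa(1+\omega)<K$. Add the constant $y_c(v_0)$ to all deterministic fields of the block, so that from now on $y_c(v_0)=0$. Choose $\eta,\Delta_q>0$ and a compact neighborhood $\cV$ of $v_0$ so that, for $|y|\le\eta$ and $v\in\cV$, the description above applies and
\begin{equation}\label{eq:gap}
q_+(y,v)-q_-(y,v)\ge\Delta_q,\qquad |y_c(v)|\le\eta/2 .
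\end{equation}

Call the block \emph{good} if its heavy and light samples of $g_i$ both have Kolmogorov distance at most $k^{-2/5}/4$. By \eqref{eq:DKW}, this fails with probability at most $4\exp(-k^{1/5}/8)$. For a good block and all $|y|\le\eta$,
\begin{equation}\label{eq:good}
\|V'/k-u'\|_\infty\le k^{-2/5},\qquad \Bigl|\sum_im_i^\pm(y)^2-kq_\pm(y,v)\Bigr|\le k^{3/5}.
\end{equation}

\begin{lemma}[Phases of the skew block]\label{lem:phases}
For large $k$ and $v\in\cV$, the following hold with either sign.
\begin{enumerate}
\item[(i)] If the block is good, then $\max_i|m_i-m_i^\pm(y)|\le Ck^{-2/5}$ for every $|y|\le\eta$ with $\pm(y-y_c(v))\ge Ck^{-2/5}$.
\item[(ii)] If $|y-y_c(v)|\le k^{-1/2}$, then with probability at least $c$ we have $|\sum_im_i^2-kq_\pm(y,v)|\le Ck^{3/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X=V(z_+)-V(z_-)$. Suppose that the block is good and $\pm X\ge\sqrt k$. Lemma \ref{lem:select}, with $N=k$ and $\delta=k^{-2/5}$, and \eqref{eq:HS} then give $|m_i-m_i^\pm(y)|\le Ck^{-2/5}$ for all $i$.

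In (i), \eqref{eq:good} gives $X=k(u(z_+)-u(z_-))+O(k^{3/5})$. So $\pm X\ge\sqrt k$ if $C$ is large.

In (ii), pair each heavy spin with a light one. Then $X$ is a sum of $k$ bounded i.i.d.\ variables whose variance is bounded below, and $\E X=O(\sqrt k)$. By the Berry--Esseen theorem, $\P(\pm X\ge\sqrt k)\ge c$ for each sign. Now apply \eqref{eq:good}.
\end{proof}

\subsection{The exponent \texorpdfstring{$1/3$}{1/3}}
The next statement contains the lower bounds in Theorem \ref{thm:main}(c) and (d).

\begin{proposition}[Cube-root fluctuations on any compact set]\label{prop:third}
Let $\Theta\subset\R\times(0,\infty)$ be compact, and let $K>\max_{(\mu,v)\in\Theta}\kappa_c(v)$. There is a bounded sequence of ferromagnets with $\|J\|\le K$ that fluctuates at scale $n^{-1/3}$ on $\Theta$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:glue}, we may assume $\Theta\subset[-A,A]\times\cV$ for some $A>0$. Take disjoint skew blocks, one for each $a\in k^{-1/2}\Z$ with $|a|\le A+\eta$, and add $a$ to the deterministic fields of that block. The total size is $n\asymp k^{3/2}$.

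For each $(\mu,v)\in\Theta$, some block has $|\mu+a-y_c(v)|\le k^{-1/2}$. By Lemma \ref{lem:phases}(ii) and \eqref{eq:gap}, its contribution to $nQ$ is at distance at least $\Delta_qk/3$ from any given number with probability at least $c$. This contribution is independent of the others, and $k/n\asymp n^{-1/3}$.
\end{proof}

\subsection{The exponent \texorpdfstring{$1/4$}{1/4}}
The last statement completes the proof of Theorem \ref{thm:main}.

\begin{proposition}[Fourth-root fluctuations at constant mean]\label{prop:quarter}
Let $\Theta=\{\mu\}\times[v_1,v_2]$ with $0<v_1\le v_2$, and let $K>\max_{[v_1,v_2]}\kappa_c$. There is a bounded sequence of ferromagnets with $\|J\|\le K$ that fluctuates at scale $n^{-1/4}$ on $\Theta$.
\end{proposition}
\begin{proof}
We may assume that $\mu=0$ and that $v$ is near $v_0$. Let $\eps_0\le\eta/(7\zeta_0)$ be a small positive constant, to be chosen at the end. The constants $c,C$ below do not depend on $\eps_0$, once the system is large enough in terms of it. Shrink $\cV$ so that
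\[
\zeta_0/2\le\zeta(v)\le2\zeta_0,\qquad |y_c(v)|\le5\zeta_0\eps_0\qquad\text{for }v\in\cV .
\]

\ppart{The construction}
For a large integer $L$ and $\vartheta\in\{0,\frac1{30},\dots,\frac{29}{30}\}$, set
\[
k=L^3,\qquad N=L^4,\qquad \eps=\eps_0/L,\qquad a_j=6\zeta_0\eps\,(j+\vartheta)\quad(|j|\le L).
\]
Block $j$ is a skew block with $a_j$ added to its deterministic fields. If $j$ is odd, we then negate all of its deterministic fields. The blocks have at most $5N$ spins in total. Add a core of $N$ isolated spins with no deterministic field. Apply the rank-one coupling with stiffness $N/\kappa$, with weight $1$ on the core and weight $\eps$ on the blocks. Then $\|J\|\le\kappa(1+\omega)+C\eps\le K$.

Our ferromagnet is the disjoint union of these $30$ systems, so $n\asymp N$. Fix $v\in\cV$ and write $\zeta=\zeta(v)$. There are $\vartheta$ and $j_0$ such that
\begin{equation}\label{eq:near}
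|a_{j_0}-y_c(v)|\le\zeta_0\eps/10 .
\end{equation}
By independence, it suffices to study the system with this $\vartheta$. Its potential is
\[
V(z)=-\frac{Nz^2}{2\kappa}+\sum_{i\in\text{core}}\log2\cosh(z+\sqrt v\,g_i)+\Phi(\eps z),
\]
where $\Phi(r)$ is the total log partition function of the blocks in an additional uniform field $r$. Flip the spins and the variables $g_i$ in the odd blocks. Given $z$, block $j$ then becomes a skew block with mean field
\[
y_j(z)=a_j+(-1)^j\eps z .
\]

\ppart{Each phase of the core has positive probability}
Write $V(\zeta)-V(-\zeta)=X+Y$, where $X$ comes from the core and $Y=\Phi(\eps\zeta)-\Phi(-\eps\zeta)$. These variables are independent. The variable $X$ is a sum of $N$ bounded, centered i.i.d.\ terms whose variance is bounded below.

Let $\phi(y)$ be the expected log partition function of one skew block with mean field $y$. Then
\[
\E Y=\sum_j(-1)^jd_j,\qquad d_j=\phi(a_j+\eps\zeta)-\phi(a_j-\eps\zeta).
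\]
Since $\phi$ is convex, $d_j$ is nondecreasing in $j$. Also $|d_j|\le4k\eps\zeta\le C\sqrt N$. An alternating sum of a monotone sequence is at most three times its largest absolute value, so $|\E Y|\le C\sqrt N$. The Poincar\'e inequality gives $\Var Y\le CN$. By Chebyshev's inequality for $Y$ and the Berry--Esseen theorem for $X$, each of the events $\{\pm(X+Y)\ge\sqrt N\}$ has probability at least $c$.

Let $\mathcal A_\pm$ be the intersection of this event with the events that all blocks are good and that the core sample has Kolmogorov distance at most $\eps/2$. By \eqref{eq:DKW}, $\P(\mathcal A_\pm)\ge c$ for large $L$. On $\mathcal A_\pm$ we have $\|V'/N-u_0'\|_\infty\le6\eps$, since $|\Phi'|\le5N$. Also $N\eps^2=\eps_0^2\sqrt N$. For small $\eps_0$, Lemma \ref{lem:select} therefore gives
\begin{equation}\label{eq:core}
\int|z\mp\zeta|\,\pi(dz)\le C\eps\qquad\text{on }\mathcal A_\pm .
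\end{equation}

\ppart{The core decides the phase of exactly one block}
Work on $\mathcal A_\pm$. By \eqref{eq:core}, the set where $\pm z\in[\zeta_0/4,3\zeta_0]$ has $\pi$-measure at least $1-C\eps$. For $z$ in this set and every $j$, we have $|y_j(z)|\le\eta$, and \eqref{eq:near} gives $|y_j(z)-y_c(v)|\ge\zeta_0\eps/10$. The sign of $y_j(z)-y_c(v)$ is
\[
s_j=\begin{cases}\sgn(j-j_0),&j\ne j_0,\\ \pm(-1)^{j_0},&j=j_0.\end{cases}
\]
Since $k^{-2/5}/\eps\to0$, Lemma \ref{lem:phases}(i) applies to every block. By \eqref{eq:HS}, each spin of block $j$ has magnetization $m_i^{s_j}(a_j)+O(\eps)$ in the flipped variables. By \eqref{eq:core}, each core spin has magnetization $\tanh(\pm\zeta+\sqrt v\,g_i)+O(\eps)$. Summing the squares and using the bounds on the empirical averages, we obtain
\[
\sum_im_i^2=N\,\E\tanh^2(\zeta+\sqrt v\,g_1)+k\sum_jq_{s_j}(a_j,v)+O(N\eps).
\]

Only the term $j=j_0$ differs between $\mathcal A_+$ and $\mathcal A_-$. By \eqref{eq:gap}, it changes by at least $\Delta_qk$. The error is at most $CN\eps=C\eps_0k$, and we choose $\eps_0$ to make this at most $\Delta_qk/4$. Then, for any given number, $\sum_im_i^2$ is at distance at least $\Delta_qk/4$ from it on one of the two events. Since $k/n\asymp n^{-1/4}$, Lemma \ref{lem:glue} completes the proof.
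\end{proof}

\end{document}
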